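# Counting in Deep Networks: The Exact Trade-off between Attention Window, Heads, Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

One softmax attention layer of logarithmic width can count how often each token occurs in a sequence. We determine, at every fixed depth, what it costs to replace that layer. Consider $D$ layers of width $d$ that alternate input-independent token mixing, through $H$ arbitrary dense matrices, with arbitrary nonlinear modules on windows of $w$ positions. Assume that operator norms and Lipschitz constants are $L^{o(1)}$. On random sequences of length $L$ over $L$ symbols, the histogram task has an all-or-nothing threshold at

$$(wHd)^{\lfloor D/2\rfloor}=L^{1+o(1)}.$$

Below it, no network improves asymptotically on the loss obtained by ignoring the input. Above it, vanishing loss is attainable. For a single mixing matrix per layer and token-wise modules, requiring the modules to be smooth changes the exponent to exactly $\lfloor D/4\rfloor$. The lower bounds persist when all weights may depend on the input through $L^{1-\gamma}$ bits, for any $\gamma>0$. They therefore extend to large low-rank weights and to hybrids with recurrent layers.

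## 1 Introduction

A transformer alternates attention, which moves information according to content, with feed-forward modules. Many architectures replace attention by something cheaper: a learned fixed matrix, a long convolution, attention within short windows, or a recurrent scan. How much width and depth does this substitution cost?

Behrens, Biggio and Zdeborová (2025) study the roles of these components on the histogram task (Weiss et al., 2021), where each position must report how often its token occurs. They identify two one-layer strategies. *Relation-based counting* compares tokens in the attention layer. With softmax, it needs embedding dimension only logarithmic in the alphabet size $T$. *Inventory-based counting* works with a fixed mixing matrix, and in its basic form reserves one direction for each symbol. These results are constructions, and leave open whether an inventory is necessary. The authors also observe that a second layer changes little, and note that their theory stops at one layer.

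Lower bounds at greater depth face an obstacle. A dense mixing layer connects every pair of positions and transmits the entire hidden state, so there is neither a small receptive field nor a memory bottleneck to exploit. We instead bound the number of positions to which a network can steer the effect of changing one token. Our contributions are:

- **The threshold at every depth.** Window, heads and width enter only through their product, and every two layers contribute one power of it (Theorem 4.1).
- **A third counting strategy.** In *rendezvous counting*, equal tokens travel to a common place, are counted there, and return. This strategy attains the threshold.
- **The cost of smoothness.** With one mixing matrix per layer, smooth token-wise modules need twice the depth of general Lipschitz modules (Theorem 4.2).
- **Input-dependent weights.** The lower bounds survive $L^{1-\gamma}$ bits of arbitrary global computation (Theorem 4.3).

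For the linear-mixing model of Behrens et al., with position information and under our norm conditions, the least width is about $T$ at depths one, two and three. It first falls at depth four, to about $\sqrt T$ (Corollary 4.5).

## 2 Background and Notation

**Architecture.** An input is $x\in[T]^L$. Hidden states are $L\times d$ matrices. We write $|\cdot|$ for the Euclidean norm of all entries and $\|\cdot\|$ for the operator norm. A network of depth $D$ computes

$$h^0_\ell=E_\ell(x_\ell),\qquad z^r=W_rh^{r-1},\qquad h^r_m=f_{r,m}(z^r_m)\qquad(r=1,\dots,D).$$

The embeddings $E_\ell:[T]\to\mathbb R^d$ are arbitrary and may depend on the position. Throughout, $n=\lfloor D/2\rfloor$, logarithms are natural, and implicit constants may depend on $D$.

**Token Mixing.** The map $W_r$ divides the $d$ channels into at most $H\le d$ sets, called heads. It multiplies each head by its own $L\times L$ matrix. A residual connection is included by adding the identity to that matrix. The `lin` model of Behrens et al. has $H=1$. Channel-wise long convolutions have $H=d$.

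**Feature Transformation.** Each layer partitions the positions into windows $m$ of size at most $w$. The partition may differ between layers. The module $f_{r,m}$ is an arbitrary function of the rows in its window, and returns as many rows. It may contain softmax attention within the window, gating, normalization and feed-forward networks of any size. In the last layer the windows are single positions, and the module at position $\ell$ outputs logits $Y_\ell\in\mathbb R^L$.

**Scale.** For $K\ge1$, a network is *$K$-bounded* if

- $|E_\ell(s)-E_\ell(t)|\le K$ for all $\ell,s,t$;
- every mixing matrix has operator norm at most $K$;
- every module is $K$-Lipschitz.

By Kirszbraun's extension theorem (Kirszbraun, 1934), it is enough for a module to be $K$-Lipschitz on the values it actually receives. We put $\Lambda=K^{2D+1}$.

A network is *$K$-smooth* if it is $K$-bounded and both its modules and their Jacobians are globally $K$-Lipschitz. GELU feed-forward modules with bounded operator norms are smooth in this sense, whatever their hidden size.

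Some restriction on scale is necessary. Without one, a single channel could hold $\sum_jT^jx_j$, and a module could decode the whole input from it.

## 3 Task and Loss

The label at position $i$ is $c_i(x)=\#\{j:x_j=x_i\}$. We take $T=L\ge2$ and draw $x$ uniformly. A model for a larger alphabet can be restricted to any $L$ of its symbols.

The loss is the expected cross-entropy at a uniformly random position:

$$\operatorname{loss}=\mathbb E\,\mathrm{CE}(Y_i(x),c_i(x)),\qquad \mathrm{CE}(Y,c)=\log\sum_k e^{Y_k}-Y_c .$$

The best loss attainable without reading the input is the entropy $\operatorname{loss}_0$ of the label. It tends to the entropy of a Poisson variable of mean one, about $1.30$. The *advantage* of a network is $\operatorname{loss}_0-\operatorname{loss}$.

One full softmax attention layer with a beginning-of-sequence token has vanishing loss with $d=O(\log L)$ and polylogarithmic weights (App. B.4).

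## 4 Regimes in Deep Counting

**Theorem 4.1 (Counting threshold).**

*(a) If a $K$-bounded network has advantage at least $\varepsilon\in(0,1]$, then*

$$(wHd)^{n}\ \ge\ \Big(\frac{\varepsilon}{16D\Lambda}\Big)^{2n+2}L .$$

*(b) For every $D\ge2$ there is a constant $C$ such that the following holds for large $L$. If $d\ge C\log^2L$ and $wHd\ge CL^{1/n}\log^4L$, then some $(C\log L)$-bounded network has loss $O(1/L)$. With probability $1-L^{-\omega(1)}$ it predicts every count correctly.*

For fixed $D$ and $K=L^{o(1)}$, the two parts match up to a factor $L^{o(1)}$. The table lists the resulting widths for token-wise modules, including the smooth case of Section 4.3.

| Token mixing | Modules | Least width, up to $L^{o(1)}$ |
|---|---|---|
| One matrix for all channels | Smooth | $L^{1/\lfloor D/4\rfloor}$, for $D\ge4$ |
| One matrix for all channels | Lipschitz | $L^{1/\lfloor D/2\rfloor}$, for $D\ge2$ |
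| One matrix per channel | Lipschitz | $L^{1/(2\lfloor D/2\rfloor)}$, for $D\ge2$ |

### 4.1 $(wHd)^n\gg L$: Rendezvous counting

We prove part (b) in App. B.2. Each position sends a packet to an address determined by its token. The first $n$ layers bring equal tokens together, and the last $n$ return their counts.

A module can redirect a packet in three ways. It can choose one of $H$ heads, and one of $w$ positions in its window. The third way uses dense mixing. A Hadamard matrix spreads the packet over $k$ positions, with amplitude $k^{-1/2}$ at each. These positions all decode it and give it a new pattern of signs. The next Hadamard matrix then concentrates it at the position selected by that pattern.

Each position must hold about $k$ packets in superposition, so $k$ can be almost as large as $d$. A layer therefore offers about $wHd$ destinations.

### 4.2 $(wHd)^n\ll L$: A second copy goes unnoticed

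We prove part (a) in App. A. Write the same token at two random positions $i$ and $j$. We show that the output at $i$ is almost the same as if the token had been written at $i$ alone.

We first smooth the modules at a scale of about $d^{-1/2}$, which barely changes the loss. In the smoothed network, the Jacobians at two nearby inputs differ substantially in only a few windows. Consequently, the effective number of positions that can influence a window, or be influenced by one perturbation, grows by a factor of about $wHd$ per layer.

We then cut the network in the middle. In the first half, the two perturbations rarely overlap, so their effects add. In the second half, the effect of $j$ is a fixed vector that does not depend on $i$. It can be steered to only a few outputs, and $i$ is unlikely to be among them.

### 4.3 Smooth modules need twice the depth

Decoding a packet of amplitude $k^{-1/2}$ requires a module that bends sharply. A smooth module acts almost linearly on such a packet.

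**Theorem 4.2 (Smooth modules).** *Let $w=H=1$.*

*(a) If a $K$-smooth network has advantage at least $\varepsilon\in(0,1]$, then*

$$d^{\lfloor D/4\rfloor}\ge\Big(\frac{\varepsilon}{8\Lambda}\Big)^{2n+2}L .$$

*(b) For $D\ge4$, some $O(\log L)$-smooth network of width $O(L^{1/\lfloor D/4\rfloor}\log^2L)$ has loss $O(1/L)$.*

The proofs are in App. A.5 and B.3. In particular, no width suffices for smooth networks with $D\le3$ and $K=L^{o(1)}$.

### 4.4 Input-dependent weights and hybrid models

A network with *$s$ bits of advice* is a family of at most $2^s$ networks with common parameters $D,w,H,d,K$, together with a selector $\mu$. On input $x$ it runs the member $\mu(x)$. The selector can be any function of the input.

**Theorem 4.3 (Advice).** *Theorems 4.1(a) and 4.2(a) hold for networks with $s$ bits of advice whose advantage is at least $\varepsilon+8\Lambda(s/L)^{1/8}$.*

Thus $L^{1-\gamma}$ bits of advice do not move either threshold. In contrast, $O(L\log L)$ bits can specify all the answers.

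**Corollary 4.4 (Global summaries).** *Fix $D$ and $\gamma>0$, and let $K=L^{o(1)}$. Suppose the modules also receive a summary $\Sigma(x)\in\mathbb R^q$, where $q=O(L^{1-\gamma})$ and the range of $\Sigma$ has diameter $L^{O(1)}$. Suppose that fixing the summary at any value in its range gives a $K$-bounded network. Suppose also that, on the states that occur, the modules are $L^{O(1)}$-Lipschitz in the summary. Then constant advantage requires $(wHd)^n\ge L^{1-o(1)}$.*

Both statements are proved in App. C. The corollary covers the following components.

- **Large singular values.** Add to each mixing matrix a matrix of rank $r_0$ and norm $L^{O(1)}$. The outputs of these additions form a summary of dimension at most $Dr_0d$, which enters the modules as a shift.
- **Dot-product attention without softmax.** This is a token-wise map $z\mapsto z+zS$, where $S\in\mathbb R^{d\times d}$ depends on the whole sequence. It is covered when $d^2\le L^{1-\gamma}$, $\|S\|\le L^{o(1)}$, and the states are polynomially bounded.
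- **Recurrent layers.** Replace the modules of any layers but the last by scans with a polynomially bounded state in $\mathbb R^b$. Assume that on each interval, the outputs are $K$-Lipschitz in the inputs and the incoming state. Cut each scan into windows of length $\lceil bL^\gamma\rceil$, and take the states at the cuts as the summary. Since $\gamma$ is arbitrary, constant advantage requires $(\max\{w,b\}Hd)^n\ge L^{1-o(1)}$.

The first case includes inventory-based counting, whose mixing matrix has one large singular value.

**Corollary 4.5 (Linear mixing).** *Let $w=H=1$ and $K=L^{o(1)}$. Allow each mixing matrix $L^{o(1)}$ singular values larger than $K$, each at most $L^{O(1)}$. Constant advantage requires*

$$d\ge T^{1/\max\{1,\lfloor D/2\rfloor\}-o(1)},$$

*and vanishing loss is attainable with the same exponent and $K=O(\log L)$.*

## 5 Related Work

**Counting.** Behrens et al. (2025) give one-layer constructions and compare them with trained models. Yehudai et al. (2024) obtain Lipschitz lower bounds for deep counting transformers from the crowding of token embeddings. Their dependence on the alphabet is through $T^{1/d}$, which is bounded once $d$ exceeds $\log T$. Our bounds concern polynomial widths and distinguish between mixing mechanisms.

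**Alternatives to Attention.** Arora et al. (2024) prove that recall requires a large recurrent state, and that gated convolutions on binary token codes need depth of order at least $\log\log T$. Navon and Bronstein (2022) compare transformers and MLP-Mixers through separation rank. Recent bounds for recurrent, windowed and hybrid models use limited communication or locality (Cooper et al., 2026; Ye et al., 2026; Zubić et al., 2026). Dense mixing has neither limitation. Safran (2026) proves superlinear width bounds for exactly computing the maximum of real inputs with deep ReLU networks, without restricting the weights. We know of no earlier matching bounds for counting with dense mixing at every depth.

**Techniques.** Restricting coefficients to obtain circuit lower bounds goes back to Morgenstern (1973). Dobrokhotova-Maikova, Kozachinskiy and Podolskii (2022) use a cut at the middle layer for sorting networks, where the wiring is sparse. Our constructions use digit-by-digit routing (Valiant and Brebner, 1981) and return replies along the request paths (Ranade, 1991). Steering by signs is the principle of beamforming. Operating on superposed sparse codes is related to Hänni et al. (2024). Gaussian smoothing and the coupling that adds one copy of a token are standard. Theorem 4.3 rests on the transport inequality of Marton (1986).

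## 6 Discussion & Conclusion

**Limitations.** The exponents are sharp for fixed depth and $K=L^{o(1)}$. We do not claim that the dependence on $K$ is optimal. The lower bounds concern cross-entropy, and do not exclude correct predictions made with vanishing margins. The constructions use position-dependent embeddings and general modules, whose hidden size we do not bound. The experiments of Behrens et al. use short sequences and a different input distribution. Corollary 4.5 agrees qualitatively with their two-layer observation, but is not a theorem about those experiments.

**Summary.** Depth can replace global attention in the histogram task, at a rate that we have determined. At fixed depth, the product of window, heads and width must be a specific power of the sequence length. Larger feed-forward modules and sublinear global summaries do not lower that power.

**Future Directions.** It remains to find the threshold for polynomially large weights, and to learn whether training discovers rendezvous counting. Depth four is the first at which single-matrix mixing can beat the width of an inventory by a polynomial factor.

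## Appendices

## A Lower Bounds

### A.1 Normalization and smoothing

Call a network *$\beta$-regular* if it is $1$-bounded, with globally $1$-Lipschitz modules whose Jacobians are $\beta$-Lipschitz in operator norm.

**Lemma A.1.** *For every $K$-bounded network with logits $Y$ and every $\beta>0$, there is a $\beta$-regular network with the same $D,w,H,d$ whose output satisfies, for all $x$,*

$$\frac1L\sum_i|Y_i(x)-\Lambda h^D_i(x)|\le\eta:=\frac{\Lambda D\sqrt d}{\beta}.$$

*For a $K$-smooth network, one can instead take $\beta=\Lambda$ and $\eta=0$.*

*Proof.* Divide the embeddings and mixing matrices by $K$. Replace each module $f$ of layer $r$ by $z\mapsto f(K^{2r}z)/K^{2r+1}$. The resulting network is $1$-bounded and outputs $Y/\Lambda$. In the smooth case its Jacobians are $\Lambda$-Lipschitz, which proves the last claim.

In general, replace each normalized module by $\tilde f(z)=\mathbb Ef(z+g/\beta)$, with $g$ standard Gaussian. This function is $1$-Lipschitz. Its Jacobian is the Gaussian average of the almost-everywhere Jacobian of $f$, which has norm at most one. Pinsker's inequality gives

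$$\|J\tilde f(z)-J\tilde f(z')\|\le2\,\mathrm{TV}\big(N(z,\beta^{-2}I),N(z',\beta^{-2}I)\big)\le\beta|z-z'| .$$

Smoothing changes the map of a whole layer by at most $\sqrt{Ld}/\beta$. All layers are $1$-Lipschitz, so the output changes by at most $D\sqrt{Ld}/\beta$. Cauchy–Schwarz over positions finishes the proof. ∎

### A.2 How far a perturbation can be steered

Fix a $\beta$-regular network and put $\rho=2\beta$. Let $G$ be any nondecreasing sequence with

$$G(0)=1,\qquad G(a)G(b)\le G(a+b),\qquad G(1)\ge\rho^2wH,\qquad G(2)\ge\rho^2wd. \tag{1}$$

For a linear map $B$ on states, let $B_{m'm}$ be its block from the positions in $m$ to those in $m'$. Suppose $m$ has at most $w$ positions, and let $m'$ range over any partition of the positions.

If $\|B\|\le1$, then $\sum_{m'}\|B_{m'm}\|^2\le wd$. Indeed, each operator norm is at most the Frobenius norm, and the at most $wd$ columns involved each have norm at most one.

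If $B$ is a single mixing map with matrices $A_a$, or the transpose of one, we have the better bound

$$\sum_{m'}\|B_{m'm}\|^2=\sum_{m'}\max_a\|(A_a)_{m'm}\|^2\le\sum_a\sum_{m'}\|(A_a)_{m'm}\|_F^2\le wH .$$

Consequently, if $B$ is a product of $q\ge1$ mixing maps or their transposes, with contractions between consecutive factors, then

$$\rho^2\sum_{m'}\|B_{m'm}\|^2\le G(q). \tag{2}$$

The next lemma will be applied both to Jacobians and to their transposes.

**Lemma A.2.** *Let $U_1,U_2,\dots$ be mixing maps of the network or their transposes. Let $\mathcal P_0,\mathcal P_1,\dots$ be partitions into windows of size at most $w$. For $y$ in a set containing $y_0$, let $\Delta_q(y)$ be a contraction that is block diagonal for $\mathcal P_q$ and satisfies*

$$\sum_{m\in\mathcal P_q}\|\Delta_{q,m}(y)-\Delta_{q,m}(y_0)\|^2\le\rho^2. \tag{3}$$

*For $v$ in a bounded set $V$, put $v^0(y)=v$ and $v^{q+1}(y)=U_{q+1}\Delta_q(y)v^q(y)$. Define*

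$$\sigma_q^2=\sum_{m\in\mathcal P_q}\sup_{v,y}|v^q_m(y)|^2,\qquad \bar\sigma_q^2=\sum_{m\in\mathcal P_q}\sup_v|v^q_m(y_0)|^2 .$$

*Let $j\in\{0,1\}$. If $\bar\sigma_q\le C\sqrt{G(q+j)}$ for all $q\le r$, then $\sigma_r\le2^rC\sqrt{G(r+j)}$.*

*Proof.* Write $R_q(y)=\Delta_q(y)-\Delta_q(y_0)$. Telescoping gives

$$v^r(y)=v^r(y_0)+\sum_{q<r}B^{r,q}R_q(y)v^q(y),\qquad B^{r,q}=U_r\Delta_{r-1}(y_0)\cdots\Delta_{q+1}(y_0)U_{q+1}.$$

The map $B^{r,q}$ contains $r-q$ mixing factors and does not depend on $y$ or $v$.

Fix $q$ and let $s_m=\sup_{v,y}|v^q_m(y)|$. By Cauchy–Schwarz and (3),

$$\big|(B^{r,q}R_q(y)v^q(y))_{m'}\big|^2\le\Big(\sum_m\|B^{r,q}_{m'm}\|\,\|R_{q,m}(y)\|\,s_m\Big)^2\le\rho^2\sum_m\|B^{r,q}_{m'm}\|^2s_m^2 .$$

The right side is independent of $y$ and $v$. By (2), its sum over $m'\in\mathcal P_r$ is at most $G(r-q)\sigma_q^2$. Minkowski's inequality now yields

$$\sigma_r\le\bar\sigma_r+\sum_{q<r}\sqrt{G(r-q)}\,\sigma_q .$$

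The claim follows by induction, using (1) and $1+\sum_{q<r}2^q=2^r$. ∎

Fix an input $x$ and a token $t$. Write $x^i$ for $x$ with position $i$ set to $t$, and $x^{ij}$ for $x$ with both $i$ and $j$ set to $t$. Put

$$a^{r,i}=z^r(x^i)-z^r(x),\qquad\text{so that } |a^{r,i}|\le1 .$$

**Lemma A.3 (Fan-in and fan-out).**

*(i) For each window $m$ of layer $r$, we have $\sum_i|a^{r,i}_m|^2\le4^{r-1}G(r)/\rho^2$.*

*(ii) Let $\Phi$ be the map from $z^{n+1}$ to $z^D$. For every state $z$ and every $v$ with $|v|\le1$,*

$$\sum_i\sup_{|u|\le1}|\Phi_i(z+u+v)-\Phi_i(z+u)|^2\le4^nG(n).$$

*Proof.* Suppose a state $y$ lies within distance two of $y_0$. The states they produce at any later stage are also within distance two. The module Jacobians there satisfy (3), because

$$\sum_m\beta^2|z_m(y)-z_m(y_0)|^2\le4\beta^2=\rho^2 .$$

(i) Let $y$ range over the ball of radius two around $y_0=h^0(x)$. Let $J(y)$ be the Jacobian of $z^r$ with respect to $h^0$, and let $e$ range over unit vectors supported on $m$. The difference $h^0(x^i)-h^0(x)$ is supported at $i$ and has norm at most one. Hence

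$$|a^{r,i}_m|\le\sup_{e,y}|(J(y)^\top e)_i| .$$

Apply Lemma A.2 to $V=\{W_r^\top e\}$, running backwards through $r-1$ layers and ending with the partition into single positions. After $q$ steps at $y_0$, the vector $e$ has passed through $q+1$ transposed mixing maps. So (2) gives $\bar\sigma_q^2\le G(q+1)/\rho^2$. Take $j=1$ and $C=1/\rho$.

(ii) Let $y$ range over the ball of radius two around $y_0=z$. The $i$th summand is at most $\sup_y|(J\Phi(y)v)_i|^2$. Apply Lemma A.2 forwards to $V=\{v\}$. Since $V$ is a single vector, $\bar\sigma_q\le1$. There are $D-n-1\le n$ steps, so $j=0$ and $C=1$ give the claim. ∎

### A.3 The effect of a second copy

**Proposition A.4.** *For every $x$ and $t$,*

$$\sum_{i\ne j}|h^D_i(x^{ij})-h^D_i(x^i)|^2\le4^{n+1}L\,G(n).$$

*Proof.* For an array indexed by ordered pairs $i\ne j$, let $\|\cdot\|_2$ denote its Euclidean norm. Measure the failure of additivity by

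$$e_r(i,j)=|z^r(x^{ij})-z^r(x)-a^{r,i}-a^{r,j}| .$$

We have $e_1=0$. A function with $\beta$-Lipschitz Jacobian satisfies

$$|f(z+a+a')-f(z+a)-f(z+a')+f(z)|\le\beta|a||a'| .$$

Apply this in each window. Since modules and mixing maps are $1$-Lipschitz,

$$e_{r+1}(i,j)\le e_r(i,j)+\beta\Big(\sum_m|a^{r,i}_m|^2|a^{r,j}_m|^2\Big)^{1/2}.$$

By Lemma A.3(i) and $|a^{r,j}|\le1$,

$$\sum_j\sum_m|a^{r,j}_m|^2\sum_i|a^{r,i}_m|^2\le L\,4^{r-1}G(r)/\rho^2 .$$

Therefore

$$\|e_{n+1}\|_2\le\sum_{r=1}^n2^{r-2}\sqrt{LG(r)}\le2^n\sqrt{LG(n)} .$$

Now put $z=z^{n+1}(x)$ and $a^i=a^{n+1,i}$. The last modules are token-wise and $1$-Lipschitz, so

$$|h^D_i(x^{ij})-h^D_i(x^i)|\le e_{n+1}(i,j)+|\Phi_i(z+a^i+a^j)-\Phi_i(z+a^i)| .$$

For each $j$, apply Lemma A.3(ii) with $v=a^j$. It shows that the array of second terms also has norm at most $2^n\sqrt{LG(n)}$. Adding the two bounds and squaring proves the proposition. ∎

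### A.4 The logits are almost independent of the count

Put $\delta=2^{n+1}\Lambda\sqrt{G(n)/(L-1)}$.

**Lemma A.5.** *Let $Y$ and $c$ be the logits of the original network and the label, at a uniformly random input and position. They can be coupled with a vector $Y^0$, independent of $c$, such that $\mathbb E|Y-Y^0|\le2\delta+\eta$.*

*Proof.* Work with the regular network of Lemma A.1. Let $N=c-1$ and $q_k=\Pr(N=k)$. Let $\nu_k$ be the law of $\Lambda h^D_i$ given $N=k$.

Draw $x$, $t$ and a pair $i\ne j$ independently and uniformly. Set

$$\xi=\Lambda|h^D_i(x^{ij})-h^D_i(x^i)| .$$

Proposition A.4 gives $\mathbb E\xi\le\delta$.

For $0\le k\le L-2$, let $\mathcal E_k$ be the event that exactly $k$ positions of $x^i$ other than $i$ carry $t$, and $j$ is not among them. These events are disjoint.

Given $\mathcal E_k$, the pair $(x^i,i)$ is uniform on the configurations with $N=k$. The pair $(x^{ij},i)$ is uniform on those with $N=k+1$, because each of them arises from $(k+1)(T-1)$ choices of $(x^i,j)$. The same count, with $T=L$, gives

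$$q_k\ge\Pr(\mathcal E_k)=(k+1)q_{k+1}.$$

In particular $q_{k+1}\le q_k/2$ for $k\ge1$. Hence $\Pr(N>k)\le2q_{k+1}\le2\Pr(\mathcal E_k)$ for all $k$.

This coupling bounds the $1$-Wasserstein distance by $\mathcal W(\nu_k,\nu_{k+1})\le\mathbb E[\xi\mid\mathcal E_k]$. Thus

$$\sum_kq_k\,\mathcal W(\nu_0,\nu_k)\le\sum_k\Pr(N>k)\,\mathbb E[\xi\mid\mathcal E_k]\le2\,\mathbb E\xi\le2\delta .$$

Given $N=k$, couple $\Lambda h^D_i$ optimally with a vector $Y^0$ of law $\nu_0$. Then $Y^0$ is independent of $N$. Returning to the original network adds at most $\eta$. ∎

### A.5 Proofs of Theorems 4.1(a) and 4.2(a)

Cross-entropy is $\sqrt2$-Lipschitz in the logits. Logits independent of the label have loss at least $\operatorname{loss}_0$. Lemma A.5 therefore gives

$$\text{advantage}\le\sqrt2\,(2\delta+\eta). \tag{4}$$

*Proof of Theorem 4.1(a).* Take $\beta=3\Lambda D\sqrt d/\varepsilon$. Then $\eta=\varepsilon/3$ and $\rho^2=36\Lambda^2D^2d/\varepsilon^2\ge d$. Hence $G(r)=(\rho^2wH)^r$ satisfies (1).

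If the advantage is at least $\varepsilon$, then (4) forces $\delta^2\ge\varepsilon^2/32$. Using $L\le2(L-1)$,

$$L\le256\,(\Lambda/\varepsilon)^2\,(12D\Lambda/\varepsilon)^{2n}(wHd)^n\le(16D\Lambda/\varepsilon)^{2n+2}(wHd)^n. \qquad∎$$

*Proof of Theorem 4.2(a).* Take $\beta=\Lambda$ and $\eta=0$. Since $w=H=1$, the sequence $G(r)=\rho^{2r}d^{\lfloor r/2\rfloor}$ satisfies (1). Now (4) forces $\delta^2\ge\varepsilon^2/8$, and so

$$L\le64\,(\Lambda/\varepsilon)^2(4\Lambda)^{2n}d^{\lfloor n/2\rfloor}\le(8\Lambda/\varepsilon)^{2n+2}d^{\lfloor D/4\rfloor}. \qquad∎$$

## B Constructions

### B.1 Overview

Put $B=\lceil\log L\rceil$. A *packet* is a triple $\pi=(\ell,t,c)$ consisting of a source position, its token, and a count. The count is $0$ until it has been computed. There are at most $L^2(L+1)$ possible packets.

For every $S\ge1$, there are codewords $u_\pi$ of dimension $O(S\log L)$ such that

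$$\tfrac12\sum_\pi\lambda_\pi^2\le\Big|\sum_\pi\lambda_\pi u_\pi\Big|^2\le\tfrac32\sum_\pi\lambda_\pi^2 \tag{5}$$

whenever at most $2S$ coefficients are nonzero. This is the restricted isometry property of random matrices (Baraniuk et al., 2008).

Both constructions route packets among $L'$ active positions, where $L'\le L=O(L')$. Sources and tokens are given *addresses* by reduction modulo $L'$.

The first mixing map begins by *folding*: it adds row $\ell$ into the row at the address of $\ell$. The last mixing map ends with the transpose of folding, which copies each active row back to its $O(1)$ sources. Both operations have norm $O(1)$.

For a uniform source and an independent uniform token, the pair of addresses has density at most four with respect to the uniform distribution. Any unused layers are identities placed at the start.

### B.2 Proof of Theorem 4.1(b)

**Parameters.** Let $C_1$ be a sufficiently large absolute constant. Round $d/(C_1\log^2L)$ down to a power of two $k$. Replace $w$ and $H$ by $w$ and $\min\{H,k\}$ rounded down to powers of two. Since originally $H\le d$, the hypothesis gives $wHk\ge L^{1/n}$ when $C$ is large.

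Repeatedly halve $w$, then $H$ once $w=1$, and then $k$ once $H=1$, until $wHk\le L^{1/n}$. We now have $H\le k$ and

$$L'=(wHk)^n\in(L/2^n,L].$$

Take $S=Bk/H$. Each head holds one copy of the code space of (5). The total width is $O(k\log^2L)$, which is at most $d$ by the choice of $C_1$.

**Representation.** Write an address as $(b_r,o_r,g_r)_{r\le n}\in(\mathbb Z_k\times\mathbb Z_w\times\mathbb Z_H)^n$. At layer $r\le n$:

- a *window* consists of the addresses that differ only in $o_r$;
- a *group* consists of those that differ only in $(b_r,o_r)$;
- a *cell* consists of one head at the $k$ addresses that differ only in $b_r$.

Let $F_r$ apply a normalized symmetric Hadamard matrix to the digit $b_r$, so that $F_r^2=I$.

At each stage, a packet has an address and a head. Its *plain form* is $u_\pi$ at that address and head. Its *spread form* at layer $r$ is the image of its plain form under $F_r$. This places $\pm k^{-1/2}u_\pi$ at every position of its cell. The state of the network is the sum over all packets.

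**Outward route.** Position $\ell$ with token $t$ embeds the codeword of $(\ell,t,0)$ in head $g_1(t)-g_1(\ell)$.

For $r\le n$, the map $W_r$ first folds if $r=1$, and first applies $F_{r-1}$ otherwise. In head $a$, it then adds $a$ to the digit $g_r$. Finally it applies $F_r$.

For $r<n$, the modules change the digits $(b_r,o_r)$ of each packet to those of its token. They also move it to head $g_{r+1}(t)-g_{r+1}(\ell)$, and leave it in spread form.

At layer $n$, all digits except $(b_n,o_n)$ agree with those of the token. All copies of a token are therefore in one group. The modules of this layer replace $(\ell,t,0)$ by $(\ell,t,c)$, where $c$ is the number of copies. They keep its address and head.

**Return route.** Put $W_{2n+1-r}=W_r^\top$ for $r\le n$. For $r<n$, layer $2n-r$ has the windows of layer $r$ and reverses its changes of address and head. These changes are determined by $(\ell,t)$, which the packet carries.

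After $W_{2n}$, position $\ell$ receives $O(1)$ packets in plain form, including its own. It outputs $(2\log L)\,e_c$, where $c$ is the count in its own packet and $e_c$ is a standard basis vector.

**Loads.** Call an input *good* if every token occurs at most $B$ times and every cell holds at most $S$ packets, before and after each module. The return route repeats the loads of the outward route, so it suffices to consider the latter.

If the source and token addresses are independent and uniform, then the pair (address, head) is uniform at every outward stage. Indeed, each address digit is taken from either the source or the token. The head $g_r(t)-g_r(\ell)$ involves one further digit that the address does not use.

The load of a cell is thus a sum of independent indicators with mean $O(k/H)$. By the Chernoff bound, it exceeds $S=Bk/H$ with probability at most $(O(1)/B)^B=L^{-\omega(1)}$. The same bound applies to token counts. A union bound over $O(L)$ events shows that the input is good with probability $1-L^{-\omega(1)}$.

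**The modules exist and are Lipschitz.** Fix a window in a layer before the last. On a good input it receives

$$k^{-1/2}\sum_{\pi\in P}\pm\,e_{o(\pi)}\otimes e_{\mathrm{head}(\pi)}\otimes u_\pi ,$$

where $P$ is the set of all packets in its group and $o(\pi)$ is the position within the window. For this fixed window, the sign, position and head depend only on $\pi$. Its required output has the same form for a set $Q$ determined by $P$, with the new signs, positions and heads.

Compare two good inputs, with sets $P,Q$ and $P',Q'$. Apply (5) in each position and head. The squared distance between the window's inputs is at least $\#(P\triangle P')/(2k)$. The squared distance between its outputs is at most $3\,\#(Q\triangle Q')/(2k)$.

Outside layer $n$ we have $Q=P$. At layer $n$, only tokens occurring in $P\triangle P'$ contribute to $Q\triangle Q'$, each with at most $2B$ packets. The prescribed map is therefore well defined and $\sqrt{6B}$-Lipschitz. Kirszbraun's theorem extends it to the whole space with the same constant.

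In the last layer, distinct values arising from good inputs are at least $2^{-1/2}$ apart. The readout is therefore $(4\log L)$-Lipschitz on them. Extend it, and then project its output onto the ball of radius $2\log L$.

On good inputs, all predictions are correct and the loss is at most $1/L$. On the others the loss is $O(\log L)$. The expected loss is $O(1/L)$. ∎

### B.3 Proof of Theorem 4.2(b)

Put $q=\lfloor D/4\rfloor$. Choose a power of two $k$ with $L'=k^q\in(L/2^q,L]$. An address now consists of $q$ digits in $\mathbb F_2^{\log_2k}$. Each position holds $k$ copies of the code space with $S=B$, indexed by digits. The width is $O(k\log^2L)$.

*Hop $r$* translates copy $a$ by adding $a$ to the $r$th address digit. The Walsh–Hadamard matrix on all $L'$ addresses diagonalizes every such translation. A hop therefore takes two layers with $H=1$:

1. Apply the Walsh–Hadamard matrix, followed by a linear module that multiplies each copy at each position by the appropriate sign.
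2. Apply the Walsh–Hadamard matrix again, followed by a nonlinear module that prepares the next hop.

In hop $r$, a packet travels in the copy indexed by the sum of the $r$th digits of its source and token addresses. After $q$ hops it is at the address of its token, where its count is attached. It then retraces the hops, and the last module reads out as in App. B.2. The depth is $4q$.

After any hop, the number of packets at a position is a sum of independent indicators with mean $O(1)$. With probability $1-L^{-\omega(1)}$, all these numbers are at most $B$.

On such inputs, (5) shows that the value received by a nonlinear module determines its set of packets. The possible values form a finite set $Z$ with pairwise distances at least $2^{-1/2}$. The required outputs $y(z_0)$, for $z_0\in Z$, have norm $O(\log L)$.

Fix a smooth function $\phi$ with $\phi(0)=1$ that vanishes on $[1/9,\infty)$, and put

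$$f(z)=\sum_{z_0\in Z}\phi(|z-z_0|^2)\,y(z_0).$$

The summands have disjoint supports. Hence $f$ and its first two derivatives have norm $O(\log L)$, independently of the dimension. The loss estimate is the same as before. ∎

### B.4 The two one-layer strategies

Both constructions below are those of Behrens et al. (2025), with the weights adjusted for random inputs.

**Inventory.** Use one-hot embeddings, so $d=T$, and the mixing matrix $BI+\mathbf 1\mathbf 1^\top$. This matrix has one singular value above $B$. If all counts are at most $B$, the largest coordinate of $z_\ell$ is $B+c_\ell$. A piecewise linear, $O(\log L)$-Lipschitz map of this coordinate gives the logits $(2\log L)\,e_{c_\ell}$, and the loss vanishes.

**Attention.** Choose unit vectors $u_t$ in dimension $O(\log L)$ with pairwise inner products at most $1/2$, and put $\lambda=2\log(10L)$. Use score $\lambda\langle u_s,u_t\rangle$ between tokens and score $\lambda$ towards the beginning-of-sequence token.

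That token receives weight $y=1/(1+c+\theta)$, where $0\le\theta\le0.1$. The logits

$$Y_a=M\big(2y/(a+1)-1/(a+1)^2\big)$$

select $a=c$ with margin at least $M/(5(c+1)^4)$. Taking $M=\log^6L$ gives vanishing loss, since $c\le B$ with probability $1-L^{-\omega(1)}$.

## C Input-Dependent Weights

*Proof of Theorem 4.3.* The hypothesis can hold only if $s\le L$. Put $\alpha=\sqrt{s/L}$, and write $\mathrm{Ent}$ for entropy.

Marton's inequality states that a law $P$ on $[T]^L$ can be coupled with the uniform law $U$ at expected Hamming distance at most $\sqrt{L\,\mathrm{KL}(P\|U)}$. Apply it to the law of $x$ given $\mu=\mu(x)$. We obtain a uniform input $x'$, independent of $\mu$, whose Hamming distance $\kappa$ from $x$ satisfies

$$\mathbb E\kappa\le\sqrt{L\,\mathrm{Ent}(\mu)}\le\alpha L .$$

Choose a uniform position. Let $Y,c$ and $Y',c'$ be the logits of network $\mu$ and the labels at this position, on $x$ and $x'$ respectively. The two full outputs differ by at most $\Lambda\sqrt\kappa$, so

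$$\mathbb E|Y-Y'|\le\Lambda\sqrt\alpha .$$

Next we bound $\theta=\Pr(c\ne c')$. Let $Z$ be the set of tokens that appear in $x$ or $x'$ at a position where the two differ. It has at most $2\kappa$ elements. The label at $i$ can change only if $x_i\in Z$.

Let $n_t$ be the number of copies of $t$ in $x$. Since $\mathbb E\sum_tn_t^2\le2L$, Cauchy–Schwarz gives

$$\theta\le\frac1L\,\mathbb E\sum_{t\in Z}n_t\le\frac1L\sqrt{2\alpha L\cdot2L}=2\sqrt\alpha .$$

The indicator of $c\ne c'$ has entropy at most $2\sqrt\theta$. A positive integer variable has entropy at most its mean, by comparison with the law $2^{-k}$. Also $\mathbb E(c')^2\le5$. Hence

$$\mathrm{Ent}(c'\mid c)\le2\sqrt\theta+\mathbb E[c'\,\mathbf 1_{c\ne c'}]\le(2+\sqrt5)\sqrt\theta\le6\alpha^{1/4}.$$

Apply Lemma A.5 conditionally on $\mu$. It gives $Y^0$ with $\mathbb E|Y'-Y^0|\le2\delta+\eta$, independent of $c'$ given $\mu$. Since $c'$ is independent of $\mu$, it is independent of $Y^0$. Therefore

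$$\mathbb E\,\mathrm{CE}(Y^0,c)\ge\mathrm{Ent}(c\mid Y^0)\ge\mathrm{Ent}(c'\mid Y^0)-\mathrm{Ent}(c'\mid c)\ge\operatorname{loss}_0-6\alpha^{1/4}.$$

Replacing $Y^0$ by $Y$ shows that the advantage is at most

$$\sqrt2\,(2\delta+\eta+\Lambda\sqrt\alpha)+6\alpha^{1/4}\le\sqrt2\,(2\delta+\eta)+8\Lambda(s/L)^{1/8}.$$

This inequality takes the place of (4) in App. A.5. ∎

*Proof of Corollary 4.4.* For a large constant $C$, choose an $L^{-C}$-net inside the range of $\Sigma$. It has $L^{O(q)}$ points, so naming the point nearest to $\Sigma(x)$ takes $s=O(q\log L)$ bits. Run the network with its summary fixed at that point.

Each layer multiplies the existing error by at most $K^2$ and adds at most $L^{O(1)-C}$. The loss therefore changes by $o(1)$. Since $\Lambda(s/L)^{1/8}=o(1)$, Theorem 4.3 applies. ∎

*Proof of Corollary 4.5.* Suppose $d\le L^{1/\max\{1,n\}-\gamma}$ for some fixed $\gamma>0$. The large singular values then contribute a summary of dimension at most $L^{1-\gamma+o(1)}$. By Corollary 4.4, constant advantage would require $d^n\ge L^{1-o(1)}$, which is false. The upper bounds are App. B.4 for $D=1$ and Theorem 4.1(b) for $D\ge2$. ∎

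## References

- Arora, S., Eyuboglu, S., Zhang, M., et al. (2024). Simple linear attention language models balance the recall-throughput tradeoff. arXiv:2402.18668.
- Baraniuk, R., Davenport, M., DeVore, R., Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28.
- Behrens, F., Biggio, L., Zdeborová, L. (2025). Counting in small transformers: The delicate interplay between attention and feed-forward layers. *ICML*. arXiv:2407.11542.
- Cooper, J., Diakonikolas, I., Ma, M., Sala, F. (2026). Expressivity-efficiency tradeoffs for hybrid sequence models. arXiv:2603.08859.
- Dobrokhotova-Maikova, N., Kozachinskiy, A., Podolskii, V. (2022). Constant-depth sorting networks. arXiv:2208.08394.
- Hänni, K., Mendel, J., Vaintrob, D., Chan, L. (2024). Mathematical models of computation in superposition. arXiv:2408.05451.
- Kirszbraun, M. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae* 22.
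- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.
- Morgenstern, J. (1973). Note on a lower bound of the linear complexity of the fast Fourier transform. *Journal of the ACM* 20.
- Navon, D., Bronstein, A. (2022). Transformer vs. MLP-Mixer: Exponential expressive gap for NLP problems. arXiv:2208.08191.
- Ranade, A. (1991). How to emulate shared memory. *Journal of Computer and System Sciences* 42.
- Safran, I. (2026). A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417.
- Valiant, L., Brebner, G. (1981). Universal schemes for parallel communication. *STOC*.
- Weiss, G., Goldberg, Y., Yahav, E. (2021). Thinking like transformers. *ICML*.
- Ye, X., He, X., Liao, C., Wu, C., Lu, P. (2026). A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763.
- Yehudai, G., Kaplan, H., et al. (2024). When can transformers count to n? arXiv:2407.15160.
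- Zubić, N., Li, Q., Wang, Y., Scaramuzza, D. (2026). On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.
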